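\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\hV}{\hat{\mathbf{V}}}
\newcommand{\hP}{\hat{P}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem*{dfn*}{Definition}
\newtheorem*{ntn*}{Notation}
\newtheorem{exmp}[thm]{Example}

\title{The maximal score in Bayesian cluster analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
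\maketitle

\begin{abstract}
Noble and Rajkowski computed the exponential rate of the posterior weight of a
clustering induced by one fixed partition of the observation space. We compute
the rate of the maximum over all clusterings, for Gaussian mixtures with unknown
covariances and data with a finite second moment. No clustering beats the
population optimum by more than a constant times $n^{-2/(d+4)}\ln^2 n$, and this
exponent is optimal in every dimension $d$. We also determine when the optimum is
finite, and find the Pitman--Yor discount above which the limit can depend on the
prior.
\end{abstract}

\section{Introduction}

A Bayesian mixture model gives a posterior weight to every clustering of the
data. \cite{NR} studied this weight for mixtures of Gaussians with the
Normal-inverse-Wishart prior, when the data are an independent sample from a
distribution $P$ on $\R^d$. Their main result (Proposition 3 there) concerns the
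clustering obtained from a finite partition $\cA$ of $\R^d$ that is chosen before
the data are seen. Up to an additive constant, its log posterior weight per
observation tends to
\begin{equation}\label{eq:delta}
\Delta_P(\cA)=-\frac12\sum_{A\in\cA}P(A)\ln\det\bV_P(A)+\sum_{A\in\cA}P(A)\ln P(A),
\end{equation}
where $\bV_P(A)$ is the covariance matrix of $P$ conditioned on $A$. They proposed
an empirical version $\cD$ of \eqref{eq:delta} as a score for clusterings, and asked
for which $P$ the supremum of $\Delta_P$ is finite.

A limit for fixed $\cA$ does not say what happens when the posterior or the score is
maximised. The maximiser depends on the data, its number of clusters may grow, and
its clusters may be tiny or almost flat. The earlier results on maximisers that we
know of exclude at least one of these features. The function \eqref{eq:delta} is the
population form of the classification likelihood (\cite{CG}) and, up to sign and a
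constant, of the cross-entropy clustering cost (\cite{TS}). Such criteria are
analysed for a fixed number of clusters by \cite{Bry}. \cite{Dum} lets the number
of clusters vary, but assumes compact observation and parameter spaces and component
densities bounded above and below, and notes that this excludes the Gaussian family.
\cite{Raj} treats the maximal a posteriori (MAP) clustering for a Dirichlet process
mixture with a known covariance matrix and boundedly supported $P$. For unknown
covariances, \cite{RN} show that MAP clusters are separated by quadrics and suggest
the asymptotic analysis as a next step. \cite{MC} obtain the log-determinant term by
a mean-field argument, and report that exchanging the limit with the optimisation
causes difficulties when there are too many clusters.

\subsection{Contribution and Results}

Let $L_n(\cI)$ be the log posterior weight per observation of a clustering $\cI$,
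normalised as in \eqref{eq:L} below, and let $\Delta^*(P)=\sup_\cA\Delta_P(\cA)$. We
assume only that $P$ has a finite, non-singular covariance matrix.

Our main result, Theorem \ref{thm:main}, covers all clusterings at once. From each
clustering $\cI$ we compute a partition $\cA(\cI)$ of $\R^d$, and we show that almost
surely, for large $n$,
\[
L_n(\cI)\le \Delta_P\big(\cA(\cI)\big)+Cn^{-2/(d+4)}\ln^2n\qquad\text{for every }\cI .
\]
Consequently $\max_\cI L_n(\cI)\to\Delta^*(P)$, and the partition computed from the
MAP clustering is asymptotically optimal. The same holds for the score $\cD$. The
prior on the components need not be conjugate, and the prior on the weights ranges
over a class that contains the Dirichlet process. Three further results complete
the picture.
\begin{itemize}
\item The exponent $2/(d+4)$ is optimal in the worst case over $P$, in every
dimension (Theorem \ref{thm:sharp}).
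\item $\Delta^*(P)$ is finite if and only if $P$ has a density with finite
differential entropy. This answers the question of \cite{NR} for all $P$ with a
finite second moment, and follows from a two-sided inequality with optimal constants
(Theorem \ref{thm:entropy}).
\item \cite{NR} point out that their limit does not involve the prior. For the
maximum under a Pitman--Yor prior with discount $\sigma$, this remains true for all
$P$ and all admissible base measures if and only if
\begin{equation}\label{eq:sigmad}
\sigma\le\sigma_d:=\frac{1}{\Gamma(1+d/2)}\Big(\frac{d+2}{2e}\Big)^{d/2}.
\end{equation}
For example, $\sigma_1=\sqrt{6/(\pi e)}\approx0.838$ and $\sigma_2=2/e$. We identify
the limit for every $\sigma$ (Theorem \ref{thm:py}).
\end{itemize}

\section{Score functions and their supremum}

\subsection{Basic definitions}

\begin{ntn*}
We write $|S|$ for the determinant of a matrix, $\preceq$ for the L\"owner order and
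$\phi_{\mu,S}$ for the density of $\mathcal N(\mu,S)$. The set of partitions of
$[n]=\{1,\dots,n\}$ is $\Pi_n$. We always take $n\ge3$ and put
\[
c_d=\frac d2\ln(2\pi e),\qquad \beta=\frac2{d+2},\qquad \eps_n=n^{-2/(d+4)}\ln^2n .
\]
The letters $c,C$ denote positive constants that may change from line to line.
\end{ntn*}

Let $P$ have a finite second moment and covariance matrix $\bV_P$. Let
$X_1,X_2,\dots$ be independent with law $P$, and let $\hP$ be the empirical measure of
the first $n$ of them. For non-empty $I\subset[n]$ let $w_I=|I|/n$, let $\bar X_I$ be
the mean of $(X_i)_{i\in I}$ and let
$\hV(I)=|I|^{-1}\sum_{i\in I}(X_i-\bar X_I)(X_i-\bar X_I)^t$. Put $\hV=\hV([n])$.

\begin{dfn*}
For a positive definite $\Sigma$ and $\cI\in\Pi_n$ let
\[
S_I=\frac{\Sigma}{|I|}+\hV(I),\qquad \phi_I=\phi_{\bar X_I,S_I},\qquad
\cD_\Sigma(\cI)=-\frac12\sum_{I\in\cI}w_I\ln|S_I|+\sum_{I\in\cI}w_I\ln w_I .
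\]
The score function of \cite{NR} is $\cD=\cD_{\hV}$.
\end{dfn*}

\begin{dfn*}
For a Borel set $A$ let
\[
\delta_P(A)=P(A)\ln\frac{P(A)}{|2\pi e\bV_P(A)|^{1/2}}\in(-\infty,\infty],
\]
with $\delta_P(A)=0$ if $P(A)=0$. Thus $\Delta_P(\cA)=c_d+\sum_{A\in\cA}\delta_P(A)$.
We denote by $\Delta^*(P)$ the supremum of $\Delta_P$ over finite Borel partitions of
$\R^d$. The \emph{differential entropy} is $h(P)=-\int p\ln p$ if $P$ has a density
$p$, and $h(P)=-\infty$ otherwise.
\end{dfn*}

Since the second moment is finite, $h(P)$ is well defined and less than $+\infty$.

\subsection{Properties of the functions $\cD_\Sigma$ and $\Delta_P$}

For non-negative definite $V$, the infimum of $\ln|S|+\tr(S^{-1}V)$ over positive
definite $S$ is $\ln|V|+d$. It is attained at $S=V$ if $V$ is invertible. This gives
the standard identities
\begin{align}
\sup_{\mu,S}\int_A\ln\phi_{\mu,S}\,dP&=-\frac{P(A)}2\ln|2\pi e\bV_P(A)|,\label{eq:popfit}\\
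\max_{\mu,S}\Big(\sum_{i\in I}\ln\phi_{\mu,S}(X_i)-\frac12\tr(S^{-1}\Sigma)\Big)
&=-\frac{|I|}2\ln|2\pi eS_I| .\label{eq:fit}
\end{align}
The maximum in \eqref{eq:fit} is attained at $(\bar X_I,S_I)$, so
\begin{equation}\label{eq:penalty}
n\big(\cD_\Sigma(\cI)-c_d\big)=\sum_{I\in\cI}\sum_{i\in I}\ln\big(w_I\phi_I(X_i)\big)-T,
\qquad T:=\frac12\sum_{I\in\cI}\tr(S_I^{-1}\Sigma).
\end{equation}
The term $T$ is a roughness penalty built into the score. It is what will prevent
overfitting.

\begin{lem}\label{lem:cell}
Let $A$ be a Borel set.
\begin{enumerate}
\item[(a)] For every $w>0$ and every Gaussian density $\phi$ we have
$\int_A\ln(w\phi)\,dP\le\delta_P(A)+w-P(A)$.
\item[(b)] Let $v>0$, $v\ge|\bV_P|$ and $a_v=\exp\{\beta(1+c_d+\frac12\ln v)\}$. For
every $t>0$,
\[
P(A)(1+\ln t)\le\delta_P(A)+\beta^{-1}\big(a_vt^\beta-P(A)\big).
\]
In particular $\liminf_j\delta_P(A_j)\ge0$ whenever $P(A_j)\to0$.
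\end{enumerate}
\end{lem}
\begin{proof}
We may assume $P(A)>0$. Part (a) follows from \eqref{eq:popfit} and the inequality
$x\ln(w/x)\le w-x$. For (b), note that $P(A)\bV_P(A)\preceq\bV_P$, so
$|\bV_P(A)|\le vP(A)^{-d}$. Since $1+d/2=\beta^{-1}$,
\[
P(A)(1+\ln t)-\delta_P(A)\le\beta^{-1}P(A)\ln\frac{a_vt^\beta}{P(A)}
\le\beta^{-1}\big(a_vt^\beta-P(A)\big).
\]
For the last claim let $j\to\infty$ and then $t\to0$.
\end{proof}

\begin{thm}\label{thm:entropy}
For every $P$ with a finite second moment,
\begin{equation}\label{eq:entropy}
c_d-h(P)+\ln\sigma_d\;\le\;\Delta^*(P)\;\le\;c_d-h(P).
\end{equation}
Hence $\Delta^*(P)<\infty$ if and only if $h(P)>-\infty$. The right inequality is an
equality for Gaussian $P$. The left one is an equality for the uniform distribution on
any bounded Borel set of positive volume.
\end{thm}

The right inequality is the usual maximum entropy argument, which appears in this
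context in \cite{MC}. The left one is in the spirit of high-resolution quantisation
(\cite{GP}).

\begin{proof}
\textit{Upper bound.} We may assume $h(P)>-\infty$. Gaussians maximise entropy for a
given covariance, so $h\big(P(\cdot\mid A)\big)\le\frac12\ln|2\pi e\bV_P(A)|$. This
reads $\delta_P(A)\le\int_Ap\ln p$, and we sum over $A\in\cA$. For Gaussian $P$ the
partition $\{\R^d\}$ gives equality.

\smallskip
\textit{Lower bound.} We use the Vitali covering theorem and the differentiation
theorems for Radon measures on $\R^d$ (\cite{Mat}, Chapter 2). Let $B(x,r)$ be the
closed ball and let $p(x)=\lim_{r\to0}P(B(x,r))/\vol B(x,r)$. This limit is a density
of the absolutely continuous part of $P$, and it is infinite almost everywhere with
respect to the singular part. So $\int\ln p\,dP=-h(P)$ in all cases, and the negative
part of $\ln p$ is $P$-integrable because the second moment is finite. We claim that
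\begin{equation}\label{eq:local}
\lim_{r\to0}\frac{\delta_P(B(x,r))}{P(B(x,r))}=\ln\big(\sigma_dp(x)\big)
\quad\text{for $P$-almost every }x .
\end{equation}
If $p(x)=\infty$, this follows from $\bV_P(B(x,r))\preceq r^2\Id$. Among the other
points, $P$-almost every $x$ is a Lebesgue point of $p$ at which $p(x)>0$ and the
singular part has derivative zero. There the conditional law on $B(x,r)$, rescaled to
the unit ball, tends to the uniform law in total variation. Hence
$r^{-2}\bV_P(B(x,r))\to\Id/(d+2)$. This gives \eqref{eq:local}, because
$\sigma_d=\omega_d\big((d+2)/(2\pi e)\big)^{d/2}$, where $\omega_d=\vol B(0,1)$.

Fix $M,\eta>0$ and let $g=\min\{\ln(\sigma_dp),M\}-\eta\in L^1(P)$. For $P$-almost
every $x$, the $P$-average of $g$ over $B(x,r)$ tends to $g(x)$. By \eqref{eq:local},
$\delta_P(B)\ge\int_Bg\,dP$ for all sufficiently small balls $B$ centred at such a
point. The Vitali theorem gives disjoint balls $B_1,B_2,\dots$ with this property that
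cover $P$-almost all of $\R^d$. Take the partition into the first $j$ balls and the
rest, and let $j\to\infty$. Lemma \ref{lem:cell}(b) yields
$\Delta^*(P)\ge c_d+\int g\,dP$. Now let $M\to\infty$ and $\eta\to0$.

\smallskip
\textit{Uniform distributions.} Let $P$ be uniform on $E$ and let $A\subset E$ have
positive volume. Then
\begin{equation}\label{eq:ball}
|\bV_P(A)|^{1/2}\ge\frac{\vol A}{\omega_d(d+2)^{d/2}} .
\end{equation}
Indeed, by an affine change of variables we may assume that $A$ has barycentre $0$,
volume $\omega_d$ and a scalar covariance matrix, and the unit ball minimises
$\int_A\|x\|^2dx$ among sets of this volume. By \eqref{eq:ball},
$\delta_P(A)\le P(A)\ln(\sigma_d/\vol E)$, and we sum over $A$.
\end{proof}

\section{The derivation}

From now on $\bV_P$ is non-singular. We describe the model, state the main theorem
and deduce it from three auxiliary propositions. We then prove these propositions and
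show that the rate cannot be improved.

\subsection{Bayesian Mixture Models}

Let $\nu$ be a distribution of weights $(p_1,p_2,\dots)$ with sum one. Draw the
weights from $\nu$, draw $n$ independent labels with these probabilities, and group
together the indices with equal labels. The resulting law on $\Pi_n$ is $\cP_{\nu,n}$.
Each cluster receives an independent mean and covariance $(\mu,\Lambda)$ from a base
measure $G_0$. The marginal density of a cluster of size $k$ is therefore
\[
f_k(x_1,\dots,x_k)=\int\prod_{i=1}^k\phi_{\mu,\Lambda}(x_i)\,dG_0(\mu,\Lambda).
\]
With $X_I=(X_i)_{i\in I}$, the posterior probability of $\cI$ is proportional to
$\exp\{nL_n(\cI)\}$, where
\begin{equation}\label{eq:L}
L_n(\cI)=c_d+\frac1n\ln\Big(\cP_{\nu,n}(\cI)\prod_{I\in\cI}f_{|I|}(X_I)\Big).
\end{equation}

\begin{dfn*}
The model is \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] $G_0$ has full support, and
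$e^{M_0}:=\int\exp\{\frac12\tr(\Lambda^{-1}\Sigma)\}\,dG_0<\infty$ for some positive
definite $\Sigma$.
\item[(R2)] There is $M_1\ge0$ such that
$\cP_{\nu,n}(\cI)\le n^{M_1}e^{M_1|\cI|}\prod_{I\in\cI}w_I^{|I|}$ for all $n$ and
$\cI\in\Pi_n$.
\item[(R3)] $\nu(p_1>q_1,\dots,p_K>q_K)>0$ for all $K$ and all $q_1,\dots,q_K>0$ with
$\sum_kq_k<1$.
\end{enumerate}
\end{dfn*}

\begin{exmp}\label{ex:dp}
Under the Normal-inverse-Wishart base measure,
$\Lambda\sim\mathcal W^{-1}(\eta_0+d+1,\eta_0\Sigma_0)$ with $\eta_0>0$, and
$\mu\mid\Lambda\sim\mathcal N(\mu_0,\Lambda/\kappa_0)$. It satisfies (R1) with
$\Sigma=\eta_0\Sigma_0/2$. With $\nu_0=\eta_0+d+1$ and $k=|I|$ we have (\cite{Mur})
\begin{equation}\label{eq:niw}
f_k(X_I)=\frac{\Gamma_d(\frac{\nu_0+k}2)}{\pi^{dk/2}\Gamma_d(\frac{\nu_0}2)}
\cdot\frac{\big(\frac{\kappa_0}{\kappa_0+k}\big)^{d/2}\,|\eta_0\Sigma_0|^{\nu_0/2}}
{\big|\eta_0\Sigma_0+k\hV(I)+\frac{\kappa_0k}{\kappa_0+k}(\bar X_I-\mu_0)(\bar X_I-\mu_0)^t\big|^{(\nu_0+k)/2}},
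\end{equation}
where $\Gamma_d$ is the multivariate Gamma function. The Dirichlet process with
parameter $\alpha$ satisfies (R3) by its stick-breaking construction. It satisfies
(R2) because $(k-1)!\le e(k/e)^k$ and $n!\ge(n/e)^n$ give
\begin{equation}\label{eq:crp}
\cP_{\nu,n}(\cI)=\frac{\alpha^{|\cI|}\prod_{I}(|I|-1)!}{\alpha(\alpha+1)\cdots(\alpha+n-1)}
\le\frac n\alpha(e\alpha)^{|\cI|}\prod_{I}w_I^{|I|}.
\end{equation}
\end{exmp}

\subsection{The Derived Partition}

A finite partition $\cA$ of $\R^d$ \emph{induces} the clustering $\cI_n^\cA$ whose
blocks are the non-empty sets $\{i\le n\colon X_i\in A\}$, $A\in\cA$. We need a
construction in the opposite direction. We use the quadratic discriminant rule of the
clustering, with one extra cell for the points that no cluster explains well.

\begin{dfn*}
Let $\Sigma$ and $\hV$ be positive definite and let $\cI\in\Pi_n$. With $v=2|\hV|$ and
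$a=a_v$ given by the formula in Lemma \ref{lem:cell}(b), put
\[
\psi=\max_{I\in\cI}w_I\phi_I,\qquad \chi=a\psi^\beta,\qquad
u_*=\max\Big(\{\eps_n\}\cup\{u\ge\eps_n\colon\hP(\chi\le u)\ge2u\}\Big).
\]
The last maximum exists because $\hP(\chi\le u)$ is bounded and non-decreasing in $u$.
The \emph{derived partition} $\cA_\Sigma(\cI)$ consists of $R=\{\chi\le u_*\}$ and the
sets $A_I=\{x\notin R\colon w_I\phi_I(x)=\psi(x)\}$, $I\in\cI$, with ties broken in a
fixed order.
\end{dfn*}

The derived partition is computed from the data, without knowledge of $P$.

\begin{thm}\label{thm:main}
Let $P$ have a finite, non-singular covariance matrix and let the model be regular,
with $\Sigma$ as in (R1). Then almost surely the following hold.
\begin{enumerate}
\item[(a)] For all sufficiently large $n$ and all $\cI\in\Pi_n$,
\[
L_n(\cI)\le\Delta_P\big(\cA_\Sigma(\cI)\big)+C\eps_n,\qquad
\cD(\cI)\le\Delta_P\big(\cA_{\hV}(\cI)\big)+C'\eps_n .
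\]
Here $C$ depends only on the model and on $|\bV_P|$, and $C'$ depends only on $d$.
\item[(b)] $\displaystyle\lim_{n\to\infty}\max_{\cI\in\Pi_n}L_n(\cI)
=\lim_{n\to\infty}\max_{\cI\in\Pi_n}\cD(\cI)=\Delta^*(P)$, whether this is finite or not.
\item[(c)] If $\hat\cI_n$ maximises $L_n$, then
$\Delta_P(\cA_\Sigma(\hat\cI_n))\to\Delta^*(P)$. If $\hat\cI_n$ maximises $\cD$, then
$\Delta_P(\cA_{\hV}(\hat\cI_n))\to\Delta^*(P)$.
\end{enumerate}
\end{thm}
\begin{proof}
By the Borel--Cantelli lemma and the law of large numbers, almost surely for large $n$
the conclusion of Proposition \ref{prop:key} holds and $|\bV_P|\le2|\hV|\le3|\bV_P|$.
Applying that proposition to the matrix $\hV$, with $\lambda=2$ and $M=0$, gives (a)
for $\cD$. Applying it to $\Sigma$, with $\lambda=3|\bV_P|/|\Sigma|$ and $M=M_0+M_1$,
and using Proposition \ref{prop:compare}, gives (a) for $L_n$.

By (a), both upper limits in (b) are at most $\Delta^*(P)$. For the lower limits,
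apply Proposition \ref{prop:fixed} to a sequence of partitions whose values tend to
$\Delta^*(P)$. Part (c) follows from (a) and (b).
\end{proof}

\subsubsection{Auxiliary propositions}

\begin{prop}\label{prop:compare}
Under (R1),
\begin{equation}\label{eq:fbound}
f_{|I|}(X_I)\le e^{M_0}|2\pi eS_I|^{-|I|/2}\le e^{M_0}\prod_{i\in I}\phi_I(X_i).
\end{equation}
If (R2) holds as well, then
$L_n(\cI)\le\cD_\Sigma(\cI)+(M_0+M_1)|\cI|/n+M_1(\ln n)/n$ for all $\cI\in\Pi_n$.
\end{prop}
\begin{proof}
By \eqref{eq:fit},
$\prod_{i\in I}\phi_{\mu,\Lambda}(X_i)\le|2\pi eS_I|^{-|I|/2}\exp\{\frac12\tr(\Lambda^{-1}\Sigma)\}$,
with equality at $(\bar X_I,S_I)$. Integration with respect to $G_0$ gives the first
inequality in \eqref{eq:fbound}, and the case of equality gives the second. For the
last claim, multiply the first inequality over $I\in\cI$ and use (R2).
\end{proof}

The next proposition is the limit of \cite{NR}, without conjugacy. The proof also
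confirms the normalisation in \eqref{eq:L}, which differs from the one printed there.

\begin{prop}\label{prop:fixed}
In a regular model, for every finite Borel partition $\cA$, both $L_n(\cI_n^\cA)$ and
$\cD(\cI_n^\cA)$ tend to $\Delta_P(\cA)$ almost surely.
\end{prop}
\begin{proof}
Let $A_1,\dots,A_K$ be the cells of positive probability and let $I_1,\dots,I_K$ be
the corresponding clusters. By the law of large numbers, $\cD(\cI_n^\cA)$ and
$\cD_\Sigma(\cI_n^\cA)$ tend to $\Delta_P(\cA)$. In view of Proposition
\ref{prop:compare}, it remains to bound $L_n$ from below.

The function $n^{-1}\sum_{i\in I_k}\ln\phi_{\mu,\Lambda}(X_i)$ is a linear combination
of empirical moments of order at most two, with coefficients continuous in
$(\mu,\Lambda)$. So it tends to $\int_{A_k}\ln\phi_{\mu,\Lambda}\,dP$ locally
uniformly. Restrict the integral defining $f_{|I_k|}$ to a small neighbourhood of an
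arbitrary point. Full support and \eqref{eq:popfit} give
\begin{equation}\label{eq:liklower}
\liminf_{n\to\infty}\frac1n\ln f_{|I_k|}(X_{I_k})\ge-\frac{P(A_k)}2\ln|2\pi e\bV_P(A_k)| .
\end{equation}
With $q_k=(1-\eta)P(A_k)$ we have
$\cP_{\nu,n}(\cI_n^\cA)\ge\nu(p_1>q_1,\dots,p_K>q_K)\prod_kq_k^{|I_k|}$. Using (R3)
and letting $\eta\to0$, we get
$\liminf n^{-1}\ln\cP_{\nu,n}(\cI_n^\cA)\ge\sum_kP(A_k)\ln P(A_k)$.
\end{proof}

The main step is a finite-sample inequality whose constant does not depend on $P$.

\begin{prop}\label{prop:key}
With probability at least $1-n^{-2}$ the following holds. For all $\lambda>0$,
$M\ge0$, all positive definite $\Sigma$ such that $|\bV_P|\le2|\hV|\le\lambda|\Sigma|$,
and all $\cI\in\Pi_n$,
\[
\cD_\Sigma(\cI)+\frac{M|\cI|}n\le\Delta_P\big(\cA_\Sigma(\cI)\big)+C(d,\lambda,M)\,\eps_n .
\]
\end{prop}

Randomness enters the proof only through the following lemma. The function $g$ in it
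is needed only in Section \ref{sec:py}.

\begin{lem}\label{lem:vc}
Fix a Borel function $g$ on $\R^d$. Call a set \emph{elementary} if it is an open
ellipsoid or has the form $\{g>u\}$. There is $C_d\ge1$ such that, with
$\ell=C_d(\ln n)/n$ and with probability at least $1-n^{-2}$,
\[
\Big|\sqrt{P(E)}-\sqrt{\hP(E)}\Big|\le\sqrt{K\ell}
\]
for every $K\ge0$ and every complement $E$ of a union of $K$ elementary sets.
\end{lem}
\begin{proof}
We use the relative deviation inequalities of Vapnik and Chervonenkis (\cite{BBL},
Theorem 5.1). If a class of sets picks out at most $s$ subsets of any $2n$ points, then
each of the events
\[
\sup_E\frac{P(E)-\hP(E)}{\sqrt{P(E)}}>\eta,\qquad
\sup_E\frac{\hP(E)-P(E)}{\sqrt{\hP(E)}}>\eta
\]
has probability at most $4se^{-n\eta^2/4}$. Outside these events
$|P(E)^{1/2}-\hP(E)^{1/2}|\le\eta$ for all $E$ in the class.

Ellipsoids are positivity sets of polynomials of degree at most two. These form a
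linear space of dimension $r=\binom{d+2}2$, so the VC dimension of ellipsoids is at most
$r$. The sets $\{g>u\}$ are nested. By Sauer's lemma, for a given $K\ge1$ we may take
$s=(2n+1)^{(r+1)K}$. With $\eta^2=K\ell$, the total probability of failure is at most
$\sum_{K\ge1}8(2n+1)^{(r+1)K}n^{-C_dK/4}$. This is at most $n^{-2}$ if $C_d$ is large.
The case $K=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We work on the event of Lemma \ref{lem:vc} and use the notation from the definition of
$\cA_\Sigma(\cI)$. Constants depend only on $d,\lambda,M$. Put
\[
t=(u_*/a)^{1/\beta},\qquad\Psi=\max\{\psi,t\},\qquad\rho=n^{-2/(d+4)},\qquad y=\frac{T}{n\rho},
\]
where $T$ is the penalty in \eqref{eq:penalty}. Note that $R=\{\psi\le t\}$.

\smallskip
\textit{Step 1: the penalty controls the level sets of $\chi$.} Let
\[
H_I=a\big(w_I\sup\phi_I\big)^\beta=e\,w_I^\beta\Big(\frac v{|S_I|}\Big)^{1/(d+2)},\qquad
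H=\sum_{I\in\cI}H_I,\qquad K(u)=\#\{I\colon H_I>u\}.
\]
The set $\{\chi>u\}$ is a union of $K(u)$ open ellipsoids. Moreover $K(u)\le H/u$ and
$\int_0^\infty K(u)\,du=H$. We use $v\le\lambda|\Sigma|$, H\"older's inequality with
$\sum_Iw_I=1$, and the inequality $|S_I^{-1}\Sigma|^{1/d}\le\tr(S_I^{-1}\Sigma)/d$.
They give
\begin{equation}\label{eq:H}
H\le C\Big(\sum_{I\in\cI}|S_I^{-1}\Sigma|^{1/d}\Big)^{d/(d+2)}
\le CT^{d/(d+2)}=Cn\rho^2y^{d/(d+2)} .
\end{equation}

\textit{Step 2: from the score to $\int\ln\Psi\,d\hP$.} If $H_I\le e^{-M}\eps_n$, then
$w_I\phi_I\le e^{-M}t$ everywhere, and so
\[
M+\sum_{i\in I}\ln\big(w_I\phi_I(X_i)\big)\le\sum_{i\in I}\ln\Psi(X_i).
\]
There are at most $e^MH/\eps_n$ other clusters, and for them the same inequality holds
without the term $M$. By \eqref{eq:penalty} and $1/n\le\ell$,
\begin{equation}\label{eq:s2}
\cD_\Sigma(\cI)-c_d+\frac{M|\cI|}n\le\int\ln\Psi\,d\hP-\rho y+C\frac{\ell H}{\eps_n}.
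\end{equation}

\textit{Step 3: from $\hP$ to $P$.} Let $F(u)=P(\chi\le u)$ and
$F_n(u)=\hP(\chi\le u)$. Lemma \ref{lem:vc} gives, for all $u>0$,
\begin{equation}\label{eq:FF}
F(u)-F_n(u)\le2\sqrt{F_n(u)K(u)\ell}+K(u)\ell,\qquad F_n(u)\le2F(u)+2K(u)\ell .
\end{equation}
By the choice of $u_*$ we have $F_n(u)\le\min\{2u,1\}$ for $u>u_*$, and
$u_*\ge\eps_n\ge1/n$. Also
$\beta\ln(\Psi/t)=\int_{u_*}^\infty\mathbf 1\{\chi>u\}\,du/u$. Hence, by the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:s3}
\begin{split}
\beta\int\ln\Psi\,d(\hP-P)&=\int_{u_*}^\infty\big(F(u)-F_n(u)\big)\frac{du}u\\
&\le2\sqrt{\ell H}\Big(\int_{1/n}^\infty\frac{\min\{2u,1\}}{u^2}\,du\Big)^{1/2}+\frac{\ell H}{\eps_n}
\le2\sqrt{3\ell H\ln n}+\frac{\ell H}{\eps_n}.
\end{split}
\end{equation}

\textit{Step 4: from $\int\ln\Psi\,dP$ to $\Delta_P$.} We have $\Psi=w_I\phi_I$ on
$A_I$ and $\Psi=t$ on $R$. Also $\sum_I(w_I-P(A_I))=P(R)$. Since $v\ge|\bV_P|$, the two
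parts of Lemma \ref{lem:cell} give
\[
\int\ln\Psi\,dP\le\sum_{I}\delta_P(A_I)+P(R)(1+\ln t)
\le\Delta_P\big(\cA_\Sigma(\cI)\big)-c_d+\beta^{-1}\big(u_*-F(u_*)\big).
\]
If $u_*>\eps_n$, then $2u_*\le F_n(u_*)$, and \eqref{eq:FF} yields
$u_*-F(u_*)\le K(u_*)\ell\le\ell H/\eps_n$. Thus in every case
\begin{equation}\label{eq:s4}
\int\ln\Psi\,dP\le\Delta_P\big(\cA_\Sigma(\cI)\big)-c_d+\beta^{-1}\Big(\eps_n+\frac{\ell H}{\eps_n}\Big).
\end{equation}

\textit{Step 5: the penalty absorbs the errors.} By \eqref{eq:H},
$\ell H\le C\rho^2y^{d/(d+2)}\ln n$. As $\eps_n=\rho\ln^2n$, this implies
$\ell H/\eps_n\le C\rho y^{d/(d+2)}$ and $\sqrt{\ell H\ln n}\le C\rho(1+\sqrt y)\ln n$.
Combining \eqref{eq:s2}, \eqref{eq:s3} and \eqref{eq:s4}, we obtain
\[
\cD_\Sigma(\cI)+\frac{M|\cI|}n\le\Delta_P\big(\cA_\Sigma(\cI)\big)+C\eps_n
+\rho\Big(Cy^{d/(d+2)}-\frac y2\Big)+\rho\Big(C\sqrt y\,\ln n-\frac y2\Big).
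\]
Uniformly in $y\ge0$, the first bracket is at most a constant and the second is at most
a constant times $\ln^2n$.
\end{proof}

\subsection{Optimality of the exponent}

\begin{thm}\label{thm:sharp}
For every $d\ge1$ there are distributions $P^{(n)}$ on $[0,1]^d$, each with a bounded
density, such that $\bV_{P^{(n)}}\to\Id/12$ and the following holds. For a sample of
size $n$ from $P^{(n)}$, with probability tending to one,
\[
\max_{\cI\in\Pi_n}\cD(\cI)\ge\Delta^*(P^{(n)})+\frac{n^{-2/(d+4)}}{\ln n}.
\]
The same is true for $\max_\cI L_n(\cI)$ in the model of Example \ref{ex:dp}.
\end{thm}

For these distributions $\hV\to\Id/12$ in probability. So Propositions
\ref{prop:compare} and \ref{prop:key} bound the same excess by $C\eps_n$ with
probability tending to one, and the two bounds differ by a factor $O(\ln^3n)$.

The construction uses the fact that, for the uniform distribution on an interval, all
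partitions into subintervals have the same value of $\Delta_P$. As far as we recall,
this tie is discussed in the thesis \cite{RajT}. We create many separate ties of this
kind in $\R^d$ and let the sample decide each of them.

\begin{proof}
Let $N=\lceil n^{1/(d+4)}(\ln n)^{-2/(d+2)}\rceil$ and $s=4\sqrt{\ln n}$. Divide
$[0,1]^d$ into $N^d$ cubes of side $1/N$. Let $P=P^{(n)}$ be the law of $X=(U,Y)$ with
$Y=Y_0+Z/(Ns)$, where $U,Y_0,Z$ are independent and
\begin{itemize}
\item $U$ is uniform on $[0,1]$;
\item $Y_0$ is uniform on the grid $\{(j-\frac12)/N\colon j\in[N]\}^{d-1}$;
\item $Z$ is standard normal in $\R^{d-1}$, conditioned to lie in $(-s/2,s/2)^{d-1}$.
\end{itemize}
For $d=1$ all terms involving $Y$ and $Z$ are absent. Since $N\to\infty$, we have
$\bV_P\to\Id/12$. The conditioning changes the normalising constant and the second
moment of $Z$ by $O(1/n)$, so the entropy of $Y$ is
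$h(Y)=c_{d-1}-(d-1)\ln s+O(1/n)$. Put $\Delta_0=\frac12\ln12+(d-1)\ln s$.

\smallskip
\textit{Step 1: the population optimum.} Let $q$ be the density of $Y$. Let
$A\subset[0,1]^d$ have positive probability, let $l(y)$ be the length of its section
$\{u\colon(u,y)\in A\}$, and let $\E_A$ denote expectation given $X\in A$. Given
$X\in A$, the vector $Y$ has density $ql/P(A)$, and $U$ given $Y$ is uniform on the
section. Write $|\bV_P(A)|=|V_Y|\tau^2$, where $V_Y$ is the conditional covariance
matrix of $Y$ and $\tau^2$ is the residual variance of the linear regression of $U$ on
$Y$. By \eqref{eq:ball} in dimension one, $\tau^2\ge\E_A\,l(Y)^2/12$. Jensen's inequality
and the maximum entropy property give
\[
\tfrac12\ln\tau^2\ge\E_A\ln l(Y)-\tfrac12\ln12,\qquad
\tfrac12\ln|V_Y|\ge-c_{d-1}-\E_A\ln\frac{q(Y)l(Y)}{P(A)} .
\]
Hence $\ln P(A)-\frac12\ln|\bV_P(A)|\le\frac12\ln12+c_{d-1}+\E_A\ln q(Y)$. Averaging
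over the cells of a partition, we get
\begin{equation}\label{eq:delta0}
\Delta^*(P)\le\tfrac12\ln12+c_{d-1}-h(Y)=\Delta_0+O(1/n).
\end{equation}

\textit{Step 2: a good clustering.} Fix a positive definite $\Sigma$. Consider the
partitions in which each cube is either kept whole or halved in the first coordinate.
For a cell $A$ whose first side has length $b\in\{1/N,1/(2N)\}$, let $\phi_A$ be the
Gaussian density with mean at the centre of $A$ and covariance
$\operatorname{diag}\big(b^2/12,(Ns)^{-2}\Id\big)$. Let
$\xi=NU-\lfloor NU\rfloor-\frac12$ and $\xi'=2NU-\lfloor2NU\rfloor-\frac12$. Both are
uniform on $[-\frac12,\frac12]$. If $X$ lies in a whole cube $A$, then
\[
c_d+\ln\big(P(A)\phi_A(X)\big)=\Delta_0+\tfrac d2-6\xi^2-\tfrac12\|Z\|^2 .
\]
For a half cube the same holds with $\xi'$ in place of $\xi$.

In each cube choose the option for which the sum of these quantities over the
observations is larger. Let $\cI$ be the induced clustering; it has at most $2N^d$
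clusters. We bound its score using \eqref{eq:fit} with the densities $\phi_A$, Gibbs'
inequality $\sum_A\hP(A)\ln\hP(A)\ge\sum_A\hP(A)\ln P(A)$, and the identity
$\max\{x,x'\}=\frac12(x+x')+\frac12|x-x'|$. The result is
\begin{equation}\label{eq:gain}
\cD_\Sigma(\cI)\ge\Delta_0+\frac1n\sum_{i=1}^n\Big(\frac d2-3\xi_i^2-3(\xi_i')^2-\frac{\|Z_i\|^2}2\Big)
+\frac1n\sum_{Q}|W_Q|-\frac{CN^{d+2}\ln n}n ,
\end{equation}
where $Q$ ranges over the cubes, $W_Q=\sum_i\zeta_i\mathbf 1\{X_i\in Q\}$ and
$\zeta_i=3\xi_i^2-3(\xi_i')^2$.

The terms of the first sum are independent, with non-negative mean and bounded variance.
So their average is at least $-O_P(n^{-1/2})$. The variable $\zeta_i$ is centred,
satisfies $|\zeta_i|\le1$, has a fixed non-degenerate law, and is independent of the
cube containing $X_i$. With $k=n/N^d\to\infty$ we therefore have $\E W_Q^2=ck$ and
$\E W_Q^4\le Ck^2$. H\"older's inequality gives
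$\E|W_Q|\ge(\E W_Q^2)^{3/2}(\E W_Q^4)^{-1/2}\ge c\sqrt k$. Changing one observation
changes $\sum_Q|W_Q|$ by at most $2$, so this sum has variance $O(n)$ by the
Efron--Stein inequality. Thus $n^{-1}\sum_Q|W_Q|\ge c\gamma_n-O_P(n^{-1/2})$, where
\[
\gamma_n=\sqrt{N^d/n}\sim n^{-2/(d+4)}(\ln n)^{-d/(d+2)} .
\]
Each of $n^{-1/2}$, $N^{d+2}(\ln n)/n$ and $n^{-2/(d+4)}/\ln n$ is $o(\gamma_n)$. By
\eqref{eq:delta0} and \eqref{eq:gain}, with probability tending to one,
\begin{equation}\label{eq:excess}
\cD_\Sigma(\cI)\ge\Delta^*(P)+c\gamma_n .
\end{equation}

\textit{Step 3: the two criteria.} The data lie in $[0,1]^d$, so $\hV\preceq d\,\Id$ and
$\cD\ge\cD_{d\,\Id}$. This proves the claim for $\cD$. For the same reason, the matrix
in the denominator of \eqref{eq:niw} is at most $\Sigma'+|I|\hV(I)$ for a fixed matrix
$\Sigma'$, and this in turn is at most $C|I|\Id$. Stirling's formula, applied to
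\eqref{eq:niw} and to the equality in \eqref{eq:crp}, gives
\[
\ln f_{|I|}(X_I)\ge-\frac{|I|}2\ln\Big|2\pi e\Big(\frac{\Sigma'}{|I|}+\hV(I)\Big)\Big|-C\ln n,\qquad
\ln\cP_{\nu,n}(\cI)\ge\sum_I|I|\ln w_I-C|\cI|\ln n .
\]
So $L_n(\cI)\ge\cD_{\Sigma'}(\cI)-CN^d(\ln n)/n$, and \eqref{eq:excess} proves the claim
for $L_n$.
\end{proof}

\section{Pitman--Yor model}\label{sec:py}

The Pitman--Yor prior with discount $\sigma\in(0,1)$ and parameter $\alpha>-\sigma$
gives the weights (\cite{Pit})
\begin{equation}\label{eq:py}
\cP_{\nu,n}(\cI)=\frac{\prod_{j=1}^{|\cI|-1}(\alpha+j\sigma)}{\prod_{j=1}^{n-1}(\alpha+j)}
\prod_{I\in\cI}\prod_{j=1}^{|I|-1}(j-\sigma).
\end{equation}
For a clustering induced by a fixed finite partition, \eqref{eq:py} has the same
exponential rate as \eqref{eq:crp}. However (R2) fails, because the clustering into
singletons has probability $\sigma^{n+o(n)}$. We must therefore allow a region $D$ in
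which every observation forms its own cluster. Let
\[
\Delta^*_\sigma(P)=c_d+\sup_{D,\cA}\Big(\int_D\ln\big(\sigma P(D)f_1\big)\,dP+\sum_{A\in\cA}\delta_P(A)\Big),
\]
where $D$ is a Borel set and $\cA$ is a finite Borel partition of $\R^d\setminus D$.
Under (R1), $f_1$ is bounded by \eqref{eq:fbound}. Restricting $G_0$ to a compact set
shows that $\ln f_1(x)\ge-C(1+\|x\|^2)$. So $\ln f_1$ is $P$-integrable. Taking
$D=\emptyset$ shows that $\Delta^*_\sigma(P)\ge\Delta^*(P)$.

\begin{thm}\label{thm:py}
Let $G_0$ satisfy (R1) and let $\cP_{\nu,n}$ be given by \eqref{eq:py}.
\begin{enumerate}
\item[(a)] Almost surely $\max_{\cI\in\Pi_n}L_n(\cI)\to\Delta^*_\sigma(P)$. If
$\Delta^*_\sigma(P)>\Delta^*(P)$, then almost surely, for large $n$, every MAP
clustering has at least $cn$ singletons.
\item[(b)] If $\sigma\le\sigma_d$, then $\Delta^*_\sigma(P)=\Delta^*(P)$ for all $P$ and
$G_0$.
\item[(c)] If $\sigma>\sigma_d$ and $P$ is uniform on $[0,1]^d$, then
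$\Delta^*_\sigma(P)>\Delta^*(P)$ for some $G_0$ satisfying (R1).
\item[(d)] For every Normal-inverse-Wishart $G_0$ there is $P$ such that
$\Delta^*_\sigma(P)>\Delta^*(P)$ for all $\sigma$ close enough to $1$.
\end{enumerate}
\end{thm}
\begin{proof}
\textit{Part (a).} Let $\cI$ have $m$ singletons and $K$ other clusters. The fraction
in \eqref{eq:py} equals $n^{O(1)}\sigma^{m+K}(m+K)!/n!$, and $m!\le(m+K)!\le m!\,n^K$.
For $2\le k\le n$, the product $\prod_{j<k}(j-\sigma)$ lies between $n^{-C}(k/e)^k$ and
$e(k/e)^k$. Stirling's formula gives
\begin{equation}\label{eq:pybounds}
-C(K+1)\ln n\le\ln\cP_{\nu,n}(\cI)-m\ln\frac{\sigma m}n-\sum_{|I|\ge2}|I|\ln w_I
\le K\ln(en)+C\ln n .
\end{equation}
Given $(D,\cA)$, make the observations in $D$ singletons and group the others according
to $\cA$. Then \eqref{eq:pybounds}, \eqref{eq:liklower} and the law of large numbers
show that $\liminf\max_\cI L_n(\cI)\ge\Delta^*_\sigma(P)$ almost surely.

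For the upper bound fix $t>0$ and let $k_n=n^{1/(2d+4)}$. For an arbitrary $\cI$ put
\[
\Psi=\max\Big\{t,\ \frac{\sigma m}nf_1,\ \max_{|I|>k_n}w_I\phi_I\Big\}.
\]
By \eqref{eq:pybounds} and \eqref{eq:fbound}, the quantity $n(L_n(\cI)-c_d)$ is at most
$C\ln n$ plus a sum of contributions of the clusters. A singleton $\{i\}$ contributes
$\ln(\sigma mf_1(X_i)/n)$. A cluster $I$ of size $k\ge2$ contributes
$\ln(Cn)+\sum_{i\in I}\ln(w_I\phi_I(X_i))$. Since $S_I\succeq\Sigma/k$, we have
$w_I\phi_I\le Ck^{1+d/2}/n$. For $2\le k\le k_n$ the contribution is therefore at most
$k\ln(Cn^{1/2}n^{-3/4})$, which is below $k\ln t$ for large $n$. There are at most
$n/k_n$ larger clusters. Hence, uniformly in $\cI$,
\[
L_n(\cI)-c_d\le\int\ln\Psi\,d\hP+o(1).
\]
We have $t\le\Psi\le Cn^{d/2}$. For $u\ge t$ the set $\{\Psi>u\}$ is a union of at most
$n/k_n+1$ sets that are elementary for $g=f_1$. Integrate over the levels as in
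\eqref{eq:s3}. By Lemma \ref{lem:vc} and the Borel--Cantelli lemma, almost surely and
uniformly in $\cI$,
\[
\int\ln\Psi\,d(\hP-P)=O\big(k_n^{-1/2}\ln^{3/2}n\big)=o(1).
\]
Split $\R^d$ into sets $R$, $D$ and $A_I$ according to which term first attains the
maximum defining $\Psi$. Apply Lemma \ref{lem:cell}(a) on each $A_I$, and the
inequality $P(D)\ln\frac{m/n}{P(D)}\le\frac mn-P(D)$ on $D$. The weights $m/n$ and
$w_I$, $|I|>k_n$, add up to at most one, so
\[
\int\ln\Psi\,dP\le\int_D\ln\big(\sigma P(D)f_1\big)dP+\sum_{|I|>k_n}\delta_P(A_I)+P(R)(1+\ln t)
\le\Delta^*_\sigma(P)-c_d+Ct^\beta .
\]
The last step is Lemma \ref{lem:cell}(b) with $v=|\bV_P|$, and its constant does not
depend on $t$. Letting $t\to0$ proves the convergence.

If $(m/n)\sup f_1\le t$, then $D$ is empty, and the same argument gives
$L_n(\cI)\le\Delta^*(P)+Ct^\beta+o(1)$. When $\Delta^*_\sigma(P)>\Delta^*(P)$ and $t$ is
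small, such clusterings are eventually not maximisers.

\smallskip
\textit{Part (b).} Let $P(D)>0$ and $Q=P(\cdot\mid D)$. Since $f_1$ is a probability
density, $\int\ln f_1\,dQ\le-h(Q)$. By Theorem \ref{thm:entropy},
\[
\int_D\ln\big(\sigma P(D)f_1\big)dP\le P(D)\big(\ln P(D)+\ln\sigma_d-h(Q)\big)
\le P(D)\big(\ln P(D)+\Delta^*(Q)-c_d\big).
\]
For $A\subset D$ we have $\delta_P(A)=P(D)\delta_Q(A)+P(A)\ln P(D)$. So the right-hand
side is the supremum of $\sum_A\delta_P(A)$ over finite partitions of $D$. Hence
$\Delta^*_\sigma(P)\le\Delta^*(P)$.

\smallskip
\textit{Part (c).} Theorem \ref{thm:entropy} gives $\Delta^*(P)=c_d+\ln\sigma_d$. The
choice $D=\R^d$ gives $\Delta^*_\sigma(P)\ge c_d+\ln\sigma+\int\ln f_1\,dP$. Let $G_0$
be a mixture that puts weight $\eta$ on a Normal-inverse-Wishart law, and weight
$1-\eta$ on the law under which $\mu$ is uniform on $[-\eta,1+\eta]^d$ and
$\Lambda=\eta^4\Id$. It satisfies (R1), and $f_1\ge1-o(1)$ uniformly on $[0,1]^d$ as
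$\eta\to0$. So a small $\eta$ works.

\smallskip
\textit{Part (d).} Let $P$ have density $f_1$. It has a finite second moment because
$\E\Lambda=\Sigma_0$. The choice $D=\R^d$ gives
$\Delta^*_\sigma(P)\ge c_d-h(P)+\ln\sigma$, so it suffices to show that
$\Delta^*(P)<c_d-h(P)$. We have
\[
c_d-h(P)-\Delta_P(\cA)=\sum_{A\in\cA}P(A)\,\mathrm{KL}(A),
\]
where $\mathrm{KL}(A)$ is the Kullback--Leibler divergence of $P(\cdot\mid A)$ from the
Gaussian law with the same mean and covariance. We show that $\inf_A\mathrm{KL}(A)>0$.

Suppose that $\mathrm{KL}(A_j)\to0$, and standardise each law $P(\cdot\mid A_j)$ by an
affine map. By \eqref{eq:niw} with $k=1$, the resulting densities have the form
$\mathbf 1_{A_j'}\,q_j^{-(\nu_0+1)/2}$, where $q_j$ is a positive quadratic polynomial.
By Pinsker's inequality they tend to $\phi_{0,\Id}$ in $L^1$, and hence almost
everywhere along a subsequence. The limit is positive, so along this subsequence
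$q_j\to\phi_{0,\Id}^{-2/(\nu_0+1)}$ almost everywhere. This is impossible, since a
finite almost-everywhere limit of polynomials of degree at most two agrees almost
everywhere with such a polynomial.
\end{proof}

\section{Discussion}

In regular models, the function $\Delta_P$ describes the posterior weight of the best
clustering as well as that of a clustering fixed in advance. The term $\hV/|I|$ in the
score of \cite{NR} was introduced to keep the score finite. Proposition \ref{prop:key}
shows that it also prevents overfitting, with no bound on the number of clusters.

Some questions are left open. There is a logarithmic gap between Proposition
\ref{prop:key} and Theorem \ref{thm:sharp}, and the distributions in that theorem change
with $n$, so a particular $P$ may have a faster rate. Our rate is one-sided: we do not
quantify how fast the maximum approaches $\Delta^*(P)$ from below, which depends on how
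well $\Delta^*(P)$ is approximated by partitions with few cells. Finally, for a given
Normal-inverse-Wishart base measure, Theorem \ref{thm:py} places the critical discount
in $[\sigma_d,1)$ but does not determine it.

\end{document}
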